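# Nonparametric generalized fiducial inference by optimal transport: on the unit cube the critical dimension is four

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's fiducial argument, in its generalized form, returns a random set of parameter values. Cui and Hannig showed that for a survival function on the line it does not matter asymptotically which point of this set is used. We ask whether this remains true for multivariate data. We consider uncensored observations in $[0,1]^d$, generated by applying an optimal transport map to uniform errors. For a positive Hölder density and $d\le3$, we prove a functional Bernstein–von Mises theorem, indexed by the unit ball of $C^2$, that holds for every selection from the fiducial set. For $d\ge4$ the statement is false, already for the second moment $E|Y|^2$. For the survival function itself, the selection matters to first order as soon as $d\ge2$. When $d\ge3$, the width of the fiducial set has exact order $n^{-2/d}$ for $C^2$ test functions with zero normal derivative and a definite Hessian at some interior point. Conservative fiducial intervals for bounded means keep their coverage for every sample size, every dimension and every atomless distribution.

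**Keywords:** Generalized fiducial inference, Bernstein–von Mises theorem, Optimal transport, Random matching, Critical dimension.

## 1 Introduction

Fisher (1930) proposed to quantify uncertainty about a parameter without a prior, by solving the equation that generated the data. Hannig (2009) and Hannig et al. (2016) turned this proposal into a definition, the generalized fiducial distribution (GFD). In regular parametric models the GFD obeys a Bernstein–von Mises theorem; see Borgert and Hannig (2024).

Cui and Hannig (2019) carried the method to an infinite-dimensional problem, the estimation of a survival function under right censoring. Their equation has many solutions, which form a band of curves. They proved that the band is negligible on the scale $n^{-1/2}$, so that its two edges and an interpolant share one Gaussian limit. Later work treats interval censoring (Cui, Hannig and Kosorok, 2021) and the Cox model (Cui, Hannig and Edlefsen, 2024), while Williams (2023) works with scalar scores. All of these constructions use the order of the real line. If fiducial inference is to be a general purpose method, as Cui and Hannig suggest, one needs to know what happens without that order.

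Optimal transport offers a standard replacement. The quantile function becomes the gradient of a convex function, and sorting becomes optimal assignment (Chernozhukov et al., 2017; Hallin et al., 2021). Ndiaye (2025) builds predictive distributions from the cells of such an assignment, and Xu (2026) shows that the cell masses are Dirichlet distributed. Dirichlet vertices also occur in Dempster's (1972) random polytopes for categorical data; see Jacob et al. (2021). In our setting, the Dirichlet law describes particular members of the fiducial set and does not determine its size. González-Sanz, Mordant and Sheng (2026) obtain rates and a limit theorem for the potential that transports a continuous law to a sample. That potential is unique up to a constant, so no question of selection arises.

In this paper we determine the size of the fiducial set for the optimal transport equation. The data locate the transport map only to about the distance $n^{-1/d}$ between neighbouring observations, which suggests that the method should break down at $d=2$. For the survival function we prove that it does. For smooth functionals we find a cancellation which, apart from a boundary term and logarithms, improves $n^{-1/d}$ to $n^{-2/d}$ when $d\ge2$. As a result, if the density on the cube is positive and Hölder continuous, every selection satisfies a functional Bernstein–von Mises theorem for $d\le3$. A lower bound of order $n^{-2/d}$ shows that no amount of smoothness of the functional extends this to $d\ge4$. To our knowledge, this is the first Bernstein–von Mises theorem covering a whole nonparametric fiducial set of multivariate distributions.

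The upper bound rests on an exchange argument. Replacing one error by an independent copy leaves the expected value of the optimal assignment unchanged, and this forces all dual solutions to be close together. The lower bound rests on a count of monotone graphs, which shows that two independent samples cannot fit each other rigidly.

Our theorems concern this particular equation and uncensored data. Section 2 constructs the GFD, Section 3 states the results, and Section 4 lists open problems. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Fiducial approach on the line

A data generating equation writes $Y_i=G(U_i,\theta)$, where the errors $U_i$ are independent with a known law. Given data $\mathbf y$, one draws new errors $\mathbf U^*$, conditioned on the event that the equations $y_i=G(U_i^*,\theta)$ have a common solution. The closure of the solution set is the *fiducial set*. The law of a point selected from it is a GFD.

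Section 2.1 of Cui and Hannig (2019) uses $Y_i=F^{-1}(U_i)$ with uniform errors. A solution exists when the errors are ranked as the data are. The conditioning therefore only reorders a uniform sample, and the fiducial set consists of the distribution functions lying between two staircases.

### 2.2 Fiducial approach in the multivariate setting

Let $\Omega=[0,1]^d$ and let $\mu$ be the uniform law on $\Omega$. Let $\Theta$ consist of the continuous convex functions on $\Omega$ whose gradient lies in $\Omega$ almost everywhere. We identify functions that differ by a constant. The set $\Theta$ is then compact under uniform convergence. Our data generating equation is

$$Y_i=\nabla\varphi(U_i),\qquad U_i\sim\mu,\quad \varphi\in\Theta .\tag{2.1}$$

Write $P_\varphi$ for the law of $Y_i$. By Brenier (1991), each distribution on $\Omega$ equals $P_\varphi$ for exactly one $\varphi\in\Theta$, so the model is fully nonparametric. For $d=1$ we have $\nabla\varphi=F^{-1}$. The true values are $\varphi_0$ and $P_0$.

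Suppose that $y_1,\dots,y_n$ are distinct. For almost every $\mathbf u$, the sums $\sum_i\langle u_{\pi(i)},y_i\rangle$ are different for different permutations $\pi$. If $\nabla\varphi(u_i)=y_i$ for all $i$, adding the inequalities
$$\varphi(u_{\pi(i)})\ge\varphi(u_i)+\langle y_i,u_{\pi(i)}-u_i\rangle$$
shows that the identity permutation maximizes the sum. Conversely, suppose that the identity is the unique maximizer. Strict complementarity in linear programming gives numbers $c_k$ with $\langle u_i,y_i\rangle-c_i>\langle u_i,y_k\rangle-c_k$ for $k\ne i$. Then $\varphi^\circ=\max_k\{\langle\cdot,y_k\rangle-c_k\}$ is a solution.

Hence $\mathbf U^*$ is obtained by drawing $V_1,\dots,V_n$ from $\mu$, independently of each other and of the data, and reordering them by optimal assignment to $\mathbf y$. The fiducial set is

$$Q=\{\varphi\in\Theta:\ y_i\in\partial\varphi(U_i^*),\ i=1,\dots,n\},\tag{2.2}$$

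where $\partial$ denotes the subdifferential.

To verify (2.2), note that its right side is closed and contains every solution. Given $\varphi\in Q$, put $\varphi_t=(1-t)\varphi+t\varphi^\circ$, and let $\ell_i$ be the supporting affine function of $\varphi_t$ at $U_i^*$ with slope $y_i$. The function $\max(\varphi_t,\ell_1+t,\dots,\ell_n+t)$ equals $\ell_i+t$ near $U_i^*$. It is therefore a solution, and it tends to $\varphi$ as $t\downarrow0$.

### 2.3 Inference based on the fiducial set

A *selection* is a distribution $P^*=P_{\varphi^*}$, where $\varphi^*\in Q$ is chosen measurably, possibly with extra randomization. We write $\mathrm{pr}^*$ for probability given the data. The symbols $\mathrm{pr}$ and $E$ refer to the data and the errors jointly. The empirical distribution of the data is $P_n$.

For a bounded Borel function $f$, write $Pf=\int f\,dP$ and define the fiducial bounds
$$T^L(f)=\inf_{\varphi\in Q}P_\varphi f,\qquad T^U(f)=\sup_{\varphi\in Q}P_\varphi f .$$
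They are universally measurable, and they are attained when $f$ is continuous. For $f(y)=I\{y^{(1)}>t\}$, where $y^{(1)}$ is the first coordinate, we write $S^L(t)$ and $S^U(t)$. These are the bounds for a marginal survival function.

As on the line, there are two ways to proceed. The *conservative interval* for $P_0f$ at level $1-\alpha$ has endpoints
$$\inf\big[c:\mathrm{pr}^*\{T^L(f)\le c\}\ge\alpha/2\big],\qquad \sup\big[c:\mathrm{pr}^*\{T^U(f)\ge c\}\ge\alpha/2\big].$$
Alternatively, one fixes a selection and uses its quantiles. Any dual solution of the assignment problem provides a selection, so a fiducial draw requires solving one such problem.

## 3 Theoretical results

**Assumption 3.1.** The observations are independent with law $P_0$, which has a strictly positive, Hölder continuous density on $\Omega$.

This is a condition on the truth only. Members of $Q$ may be discrete or singular.

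Let $\mathcal F$ consist of the functions in $C^2(\Omega)$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by one. Let $\mathcal F_0$ consist of those members whose normal derivative vanishes on every face of $\Omega$. Put
$$r_n=n^{-1}\ \ (d=1),\qquad r_n=n^{-1}\log^2n\ \ (d=2),\qquad r_n=n^{-2/d}\ \ (d\ge3).$$
Our first result bounds the diameter of the fiducial set.

**Theorem 3.1.** *Under Assumption 3.1 there is a constant $C$, depending only on $d$ and $P_0$, such that for $n\ge2$,*
$$E\sup_{f\in\mathcal F_0}\{T^U(f)-T^L(f)\}\le Cr_n,\qquad E\sup_{f\in\mathcal F}\{T^U(f)-T^L(f)\}\le Cr_n^{7/9}.$$

The second bound is $o(n^{-1/2})$ for $d\le3$. At $d=3$ its order is $n^{-14/27}$.

**Remark 3.1.** Simply ordering the cube does not achieve these rates. Suppose that $Y_i=H\{F^{-1}(U_i)\}$ for a Borel bijection $H:[0,1]\to\Omega$. Each spacing between consecutive errors can then be given to either of two consecutive observations. The fiducial expectations of the widths for the $d$ coordinate means therefore add up to at least $(n+1)^{-1}$ times the length of a path through the data. For a bounded density, nearest neighbour distances show that this quantity has expectation at least $cn^{-1/d}$.

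Let $\mathbb G$ be the $P_0$-Brownian bridge. Convergence *in distribution in probability* means that the bounded Lipschitz distance between the law under $\mathrm{pr}^*$ and the limit law tends to zero in probability.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $d\le3$. For every sequence of selections,*
$$n^{1/2}(P^*-P_n)\to\mathbb G\quad\text{in distribution on }\ell^\infty(\mathcal F)\text{ in probability}.$$

**Corollary 3.1.** *Under the conditions of Theorem 3.2, the conservative interval for $f\in C^2(\Omega)$ has endpoints*
$$P_nf\pm z_{1-\alpha/2}\{\mathrm{var}_{P_0}(f)/n\}^{1/2}+o_p(n^{-1/2}),$$
*where $z_{1-\alpha/2}$ is the standard normal quantile. For any selection, let $c_n$ be the $1-\alpha$ fiducial quantile of $\|P^*-P_n\|_{\mathcal F}$. Then $\{P:\|P-P_n\|_{\mathcal F}\le c_n\}$ has asymptotic coverage $1-\alpha$.*

The lower bounds need less regularity.

**Theorem 3.3.** *Let $d\ge2$, and let the observations be independent from a law $P_0$ with a bounded density on $\Omega$. Let $f\in C^2(\Omega)$ have a positive or negative definite Hessian at some interior point of $\Omega$ in the support of $P_0$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\epsilon$,*
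$$T^U(f)-T^L(f)\ge cn^{-2/d},\qquad \sup_t\{S^U(t)-S^L(t)\}\ge cn^{-1/d}.$$

Under Assumption 3.1 with $d\ge3$, the width therefore has exact order $n^{-2/d}$ for every such $f$ in $\mathcal F_0$. Combining the upper and lower bounds identifies the critical dimension.

**Corollary 3.2.** *Let Assumption 3.1 hold, and let $f\in C^2(\Omega)$ have a definite Hessian at some interior point, as $f(y)=|y|^2$ does.*

*(a) The convergence $n^{1/2}(P^*f-P_nf)\to N\{0,\mathrm{var}_{P_0}(f)\}$, in distribution in probability, holds for all sequences of selections if and only if $d\le3$.*

*(b) For $d\ge5$, the length of the conservative interval for $P_0f$, multiplied by $n^{1/2}$, tends to infinity in probability.*

*(c) For $d\ge2$, there is a sequence of selections for which $n^{1/2}(S^*-S_n)$ does not converge in distribution in probability, under the supremum norm, to a process with continuous paths. Here $S^*$ and $S_n$ are the first marginal survival functions of $P^*$ and $P_n$.*

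Part (c) shows that, for equation (2.1), the insensitivity to selection which Cui and Hannig found for the survival function is confined to the line.

The failures in Corollary 3.2 cost the conservative interval length, but they do not cost it coverage. This follows by combining the Dirichlet law of Xu (2026) with the proof by Vlassis and Thomas (2026) of a conjecture of Gaffke (2005).

**Proposition 3.1.** *For independent observations from any atomless $P_0$ on $\Omega$, any $n$ and $d$, and any bounded Borel $f$, each endpoint of the conservative interval errs with probability at most $\alpha/2$.*

## 4 Discussion

For the optimal transport equation and a positive Hölder density, there are three regimes. On the line, even the survival function is insensitive to the selection. In dimensions two and three, smooth functionals are insensitive and the survival function is not. From dimension four on, the selection affects a quadratic moment to first order. A selection with the usual Gaussian limit for each bounded mean exists in every dimension, by Lemma A.2. For $d\ge4$, however, preferring it is a decision that inverting the equation does not make.

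Three problems remain open.

1. Is dimension four a barrier for every equation in which the unordered errors determine a unique matching to the data? Theorem 3.3 covers only (2.1).
2. What happens when several lifetimes are censored separately? The conditioning is then no longer a single optimal assignment, and our exchange argument does not apply directly.
3. Can the exponent $7/9$ in Theorem 3.1, which comes from the faces of the cube, be replaced by one?

## Appendix

Constants $c$ and $C$ may change from line to line and do not depend on $n$. We write $u_i=U_i^*$, and $\mu_n$ for the empirical law of the errors. The norm of $L^2(\mu)$ is $\|\cdot\|_2$, and $W_2$ is the quadratic Wasserstein distance.

### Preliminary results

**Lemma A.1.** *Under Assumption 3.1, $\varphi_0\in C^2(\Omega)$ and $\lambda I\le\nabla^2\varphi_0\le\Lambda I$ for some $0<\lambda\le\Lambda$. Moreover, $\partial_j\varphi_0(v)=v^{(j)}$ whenever $v^{(j)}\in\{0,1\}$.*

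*Proof.* Extend the density by reflection to a positive Hölder function $p$ of period $2$ in each coordinate. We use the periodic regularity theorem of Cordero-Erausquin (1999). It gives a convex $C^2$ function $\varphi$ on $\mathbb R^d$, unique up to a constant, such that $\varphi-|\cdot|^2/2$ is periodic and $p(\nabla\varphi)\det\nabla^2\varphi=1$.

The Hessian is continuous and periodic with positive determinant, which gives $\lambda$ and $\Lambda$. By uniqueness, $\varphi-|\cdot|^2/2$ is even in each coordinate. Being periodic, it is also even about $1$, so $\partial_j\varphi(v)=v^{(j)}$ for $v^{(j)}\in\{0,1\}$. Since $\partial_j\varphi$ increases strictly in $v^{(j)}$, the diffeomorphism $\nabla\varphi$ maps $\Omega$ onto itself. It carries $\mu$ to $P_0$, so $\varphi=\varphi_0$ on $\Omega$. ∎

The Dirichlet law in the next lemma appears in Xu (2026). We include a proof in the form we need. The bijection it uses is known in combinatorics; see Loho and Smith (2020).

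**Lemma A.2.** *Let $y_0,y_1,\dots,y_n$ be distinct points of $\Omega$, the last $n$ being the data. Then $Q$ contains a function $\varphi=\max_{0\le k\le n}\{\langle\cdot,y_k\rangle-c_k\}$ for which $P_\varphi=\sum_{k=0}^nD_k\delta_{y_k}$ and, under $\mathrm{pr}^*$, $(D_0,\dots,D_n)$ is Dirichlet$(1,\dots,1)$.*

*Proof.* Call the $y_k$ sites. Give each error mass $n+1$ and each site mass $n$, and maximize the total inner product over transport plans. Let $(c_k)$ be a dual solution, chosen measurably from the unordered errors. Let the cell $A_k\subset\Omega$ be the set on which the $k$th term of $\varphi$ is maximal, and put $D_k=\mu(A_k)$.

An optimal plan sends an error only to sites whose cells contain it. Any $s\ge1$ errors have mass greater than $sn$, so they reach at least $s+1$ sites. By Hall's theorem, for each $k$ the errors can be matched to the sites other than $y_k$, with each error in the cell of its site. An assignment that respects the cells is optimal among assignments with the same site counts. Taking $k=0$ gives $\varphi\in Q$.

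Now draw $n+m$ independent uniform points. For each subset $I$ of size $n$, form the cells from $I$, and let $b(I)$ be the vector of cell counts of the other $m$ points. For each $k$ we obtain an optimal assignment of all $n+m$ points with counts $b(I)+\mathbf 1-\mathbf e_k$. Almost surely this optimum is unique. The points whose site changes with $k$ are exactly those of $I$. Hence $b(I)$ determines $I$.

There are $\binom{n+m}{n}$ subsets and equally many count vectors, so each vector occurs exactly once. By exchangeability, $b(I)$ is uniformly distributed for fixed $I$. Given the cells it is multinomial, so
$$E\prod_kD_k^{b_k}=\frac{n!\prod_kb_k!}{(n+m)!}\qquad\Big(\sum_kb_k=m\Big),$$
with the sites held fixed. These are the Dirichlet moments. ∎

The next lemma begins with a standard stability argument; compare Manole et al. (2024). Its second part extends the bound from the errors to the whole cube, uniformly over $Q$.

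**Lemma A.3.** *Under Assumption 3.1, the variable $K=\sup_{\varphi\in Q}\|\nabla\varphi-\nabla\varphi_0\|_2$ satisfies $EK^2\le Cr_n$.*

*Proof.* Write $y_i=\nabla\varphi_0(\tilde u_i)$, where the $\tilde u_i$ form a uniform sample with empirical law $\tilde\mu_n$. The optimal assignment also minimizes the sum, over matched pairs, of
$$\varphi_0(u)-\varphi_0(\tilde u)-\langle\nabla\varphi_0(\tilde u),u-\tilde u\rangle.$$
This expression lies between $\lambda|u-\tilde u|^2/2$ and $\Lambda|u-\tilde u|^2/2$. The residuals $\xi_i=y_i-\nabla\varphi_0(u_i)$ therefore satisfy
$$n^{-1}\sum_i|\xi_i|^2\le(\Lambda^3/\lambda)\,W_2^2(\mu_n,\tilde\mu_n).\tag{A.1}$$

Fix $\varphi\in Q$. At points of differentiability put $a=\nabla\varphi-\nabla\varphi_0$ and $\Phi(v)=v+ta(v)$, where $t=1/(4\Lambda)$. Lemma A.1 gives
$$-\Lambda v^{(j)}\le a^{(j)}(v)\le\Lambda(1-v^{(j)}),$$
so $\Phi(v)\in\Omega$. Monotonicity of $\nabla\varphi$ gives $|\Phi(v)-\Phi(v')|\ge\frac34|v-v'|$. The image of $\mu$ under $\Phi$ is thus at most $(4/3)^d\mu$.

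Let $\tau$ be the optimal map from $\mu$ to $\mu_n$. Given $v$, define $i$ by $u_i=\tau\{\Phi(v)\}$ and put $\rho=u_i-\Phi(v)$. Then $u_i-v=ta+\rho$, and the inequality $\langle\nabla\varphi(v)-y_i,v-u_i\rangle\ge0$ yields
$$\langle a-\xi_i,ta+\rho\rangle\le\Lambda|ta+\rho|^2\le\tfrac t2|a|^2+2\Lambda|\rho|^2 .$$
It follows that $|a|^2\le C(|\rho|^2+|\xi_i|^2)$. Integrating over $v$ and using (A.1),
$$K^2\le C\{W_2^2(\mu,\mu_n)+W_2^2(\mu,\tilde\mu_n)\}.$$

Finally, $EW_2^2(\mu,\mu_n)$ is $O(n^{-1})$ for $d=1$. It is $O(n^{-1}\log n)$ for $d=2$ (Ambrosio, Stra and Trevisan, 2019), and $O(n^{-2/d})$ for $d\ge3$ (Goldman and Trevisan, 2021). ∎

### Proofs of the upper bounds

Lemma A.3 controls gradients to order $r_n^{1/2}$. The key step is that the members of $Q$ themselves agree to order $r_n$. Let $J$ be the largest integer with $2^{Jd}\le n$. For $\varphi,\varphi'\in Q$ put
$$h_{\varphi,\varphi'}=\varphi-\varphi'-\mu_n(\varphi-\varphi').$$

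**Lemma A.4.** *Let Assumption 3.1 hold. Let $w\ge0$ be nonrandom and constant on dyadic cubes of side $2^{-J}$, with $\mu w=1$. Then*
$$E\sup_{\varphi,\varphi'\in Q}\int w\,|h_{\varphi,\varphi'}|\,d\mu\le C\|w\|_2\,r_n .$$

*Proof. Step 1: exchange.* Let $\Delta_j(v)$ be the change in the optimal value of the assignment problem when $V_j$ is replaced by $v$. For $\varphi\in Q$ and any $x\in\Omega$,
$$\langle x,y_i\rangle\le\langle u_i,y_i\rangle+\varphi(x)-\varphi(u_i).$$
Summing this over the new optimal assignment gives
$$s_\varphi(v,j):=\varphi(v)-\varphi(V_j)-\Delta_j(v)\ge0 .$$
Since $h_{\varphi,\varphi'}(v)=n^{-1}\sum_j(s_\varphi-s_{\varphi'})(v,j)$, nonnegativity implies
$$\sup_{\varphi,\varphi'\in Q}\int w|h_{\varphi,\varphi'}|\,d\mu\le2\sup_{\varphi\in Q}\frac1n\sum_j\int\{w(v)+w(V_j)\}\,s_\varphi(v,j)\,dv .\tag{A.2}$$

Put $e=\varphi-\varphi_0$, normalized so that $\mu e=0$. Then
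$$s_\varphi(v,j)=\{e(v)-e(V_j)\}+\{\varphi_0(v)-\varphi_0(V_j)-\Delta_j(v)\}.$$
The second term does not depend on $\varphi$. It changes sign when $v$ and $V_j$ are interchanged, while the weight in (A.2) is symmetric. Because the $V_j$ are independent of each other and of the data, its contribution has expectation zero.

The first term contributes $(\mu-\mu_n)(\omega e)$, where $\omega=w+1$. As $\|\omega\|_2\le2\|w\|_2$, it remains to prove
$$E\sup_{\varphi\in Q}(\mu-\mu_n)(\omega e)\le C\|\omega\|_2\,r_n.\tag{A.3}$$

*Step 2: coarse scales.* Let $\Pi_l$ denote averaging over the dyadic cubes $q$ of side $2^{-l}$. Put
$$Z_l^2=\sum_q\{(\mu-\mu_n)(\omega I_q)\}^2/\mu(q),\qquad\text{so that}\quad EZ_l^2\le2^{ld}\|\omega\|_2^2/n .$$
If $g$ is constant on these cubes, then $|(\mu-\mu_n)(\omega g)|\le Z_l\|g\|_2$. The Poincaré inequality gives $\|(\Pi_l-\Pi_{l-1})e\|_2\le C2^{-l}K$, and $\Pi_0e=0$. Hence
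$$(\mu-\mu_n)(\omega\,\Pi_Je)\le CK\sum_{l=1}^J2^{-l}Z_l .$$
The sum on the right has root mean square at most
$$\|\omega\|_2\,n^{-1/2}\sum_{l\le J}2^{l(d/2-1)}\le C\|\omega\|_2\,r_n^{1/2}.$$
By Lemma A.3 and the Cauchy–Schwarz inequality, this part obeys (A.3).

*Step 3: the finest scale.* Convexity of $\varphi$ and Lemma A.1 give, for all $u$ and almost all $v$,
$$e(v)-e(u)\le\langle\nabla e(v),v-u\rangle+\Lambda|v-u|^2/2 .$$
Averaging over the cube that contains $u$, we obtain
$$\Pi_Je-e\le g:=C2^{-J}(\Pi_J|\nabla e|+2^{-J}).$$
Since $\mu\{\omega(e-\Pi_Je)\}=0$,
$$(\mu-\mu_n)\{\omega(e-\Pi_Je)\}\le\mu_n(\omega g)\le C2^{-J}(K+2^{-J})(\|\omega\|_2+Z_J).$$
Here $2^{-J}\le Cr_n^{1/2}$ and $EZ_J^2\le\|\omega\|_2^2$. Taking expectations proves (A.3). ∎

*Proof of Theorem 3.1.* It suffices to consider large $n$. Let $f\in\mathcal F$ and $g=(\nabla f)\circ\nabla\varphi_0$. By Lemma A.1, $g$ and its first derivatives are bounded uniformly in $f$. Take $\varphi,\varphi'\in Q$ and write $h=h_{\varphi,\varphi'}$. Taylor expansion about $\nabla\varphi_0$ and integration by parts give
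$$P_\varphi f-P_{\varphi'}f=\int\langle g,\nabla h\rangle\,d\mu+O(K^2)=-\int h\,\mathrm{div}\,g\,d\mu+\int_{\partial\Omega}h\langle g,\nu\rangle+O(K^2),\tag{A.4}$$
where $\nu$ is the outer normal.

By Lemma A.3, and Lemma A.4 with $w=1$, the first and last terms on the right have expected supremum $O(r_n)$. The map $\nabla\varphi_0$ preserves each face, so the boundary term vanishes for $f\in\mathcal F_0$. This proves the first bound.

For the second bound consider the face $\{v^{(1)}=0\}$. The other faces are treated in the same way after reflecting or permuting coordinates. Choose a multiple $\beta$ of $2^{-J}$ of order $r_n^{4/9}$, and put $\beta_1=r_n^{1/3}\ge\beta$. With $w=\beta^{-1}I\{v^{(1)}<\beta\}$,
$$\int_{v^{(1)}=0}|h|\le\int w|h|\,d\mu+\int_{v^{(1)}<\beta}|\partial_1h|\,d\mu .$$
By Lemma A.4, the first term has expected supremum at most $Cr_n\beta^{-1/2}$.

For the second term, $|\partial_1h|\le\partial_1\varphi+\partial_1\varphi'$. The function $\partial_1\varphi$ is nonnegative and nondecreasing in $v^{(1)}$, and $\partial_1\varphi_0(v)\le\Lambda v^{(1)}$. Therefore
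$$\int_{v^{(1)}<\beta}\partial_1\varphi\,d\mu\le\frac\beta{\beta_1}\int_{v^{(1)}<\beta_1}\partial_1\varphi\,d\mu\le\beta\,(\Lambda\beta_1+K\beta_1^{-1/2}).$$
Both contributions have expectation $O(r_n^{7/9})$. Substitution in (A.4) completes the proof. ∎

*Proof of Theorem 3.2.* Apply Lemma A.2 with $y_0=0$. The resulting distribution is $D_0\delta_0+(1-D_0)B_n$, where $B_n$ is the Bayesian bootstrap of Rubin (1981). By Theorem 3.1,
$$E\|P^*-B_n\|_{\mathcal F}\le Cr_n^{7/9}+2/(n+1)=o(n^{-1/2}).$$
The class $\mathcal F$ has supremum-norm entropy $O(\epsilon^{-d/2})$, so it is Donsker for $d\le3$ (van der Vaart and Wellner, 1996, Section 2.7). For a bounded Donsker class, $n^{1/2}(B_n-P_n)\to\mathbb G$ in distribution in probability (Præstgaard and Wellner, 1993). The result follows. ∎

*Proof of Corollary 3.1.* Apply Theorem 3.2 to selections attaining $T^L(f)$ and $T^U(f)$, and take quantiles. For the second claim, the fiducial law of $n^{1/2}\|P^*-P_n\|_{\mathcal F}$ and the sampling law of $n^{1/2}\|P_n-P_0\|_{\mathcal F}$ both converge to the law of $\|\mathbb G\|_{\mathcal F}$. That law is continuous, so both distribution functions converge uniformly, the former in probability. ∎

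### Proofs of the lower bounds

We construct of order $n$ separate places at which a member of $Q$ can be altered without leaving $Q$. Put $\delta=n^{-1/d}$.

**Lemma A.5.** *Let $d\ge2$ and let $P_0$ have a bounded density. Let $O$ be a closed ball in the interior of $\Omega$, centred in the support of $P_0$. Let $\varphi$ be the function of Lemma A.2 with $y_0=0$. For every $\epsilon>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-\epsilon$, there exist at least $cn$ functions $h_j=(\ell_j-\varphi)_+$, with $\ell_j$ affine of slope $z_j$, that have the following properties.*

*(a) Their supports are disjoint, lie in the interior of $\Omega$, and contain no error.*

*(b) On the support of $h_j$, both $z_j$ and $\nabla\varphi$ lie in $O$, and $|\nabla\varphi-z_j|\le C\delta$.*

*(c) $\int|\partial_1h_j|\,d\mu\ge c\delta^{d+1}$ and $\int|\nabla h_j|^2\,d\mu\ge c\delta^{d+2}$.*

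*Proof.* Multiply errors and sites by $N=1/\delta$, and replace $\varphi$ by $N^2\varphi(\cdot/N)$. The cube becomes $[0,N]^d$, and both samples have bounded intensity. We regard $\varphi$ as a maximum of affine functions on all of $\mathbb R^d$. The cell $A_i$ contains $u_i$ and has volume $nD_i$. Write $B(x,R)$ for a closed ball.

Let $O'$ be the ball concentric with $O$ of half the radius, and put $\gamma=P_0(O')/10$. With probability tending to one, at least $9\gamma n$ data points lie in $NO'$.

We choose constants $R_1,R_2,M,\kappa,\eta$, in this order, with $R_3=2R_1+R_2+2+12\sqrt d$. The aim is that, with probability at least $1-\epsilon/2$, all but $4\gamma n$ indices $i$ satisfy the following conditions.

1. $A_i\subset B(u_i,R_1)$ and $\partial\varphi\{B(u_i,R_1+1)\}\subset B(y_i,R_2)$.
2. $B(u_i,R_1+2)$ lies in the cube, and $A_i$ has diameter at least $\kappa$.
3. $B(u_i,R_3)$ contains at most $M$ errors, and $B(y_i,R_3)$ contains at most $M$ data points. Any two of the latter are at least $\kappa$ apart, and the convex hull of any $d+1$ of them contains a ball of radius $\kappa$.
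4. $|\langle u-u',y-y'\rangle|>\eta$ for all distinct errors $u,u'\in B(u_i,R_1+1)$ and all distinct data points $y,y'\in B(y_i,R_2)$.

*Step 1: conditions 1–3.* Let $g$ be convex on $\mathbb R^d$ with Lipschitz constant $\sqrt d\,N$. For $\rho\ge1$ put $s=\lceil2\rho\sqrt d\rceil$ and
$$L(p)=\sum_{j=1}^d\{g(p+s\mathbf e_j)+g(p-s\mathbf e_j)-2g(p)\}.$$
Subtract from $g$ a supporting affine function at $p$. The result lies between $0$ and $L(p)$ on the convex hull of the points $p\pm s\mathbf e_j$, which contains $B(p,2\rho)$. Hence $\partial g\{B(p,\rho)\}$ has diameter at most $2L(p)/\rho$.

The sum of $L(p)$ over $p\in\mathbb Z^d\cap[0,N]^d$ telescopes along coordinate lines and is at most $C_\rho n$. So this diameter exceeds $R$ at no more than $C_\rho n/R$ lattice points.

For either sample, the sum of the squared counts in the unit lattice cubes has expectation $O(n)$. By the Markov and Cauchy–Schwarz inequalities, with probability as close to one as desired, every collection of $C_\rho n/R$ unit cubes contains $O(nR^{-1/2})$ sample points.

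Apply this first with $\rho=\sqrt d$ to
$$g(z)=\max_{v\in[0,N]^d}\{\langle v,z\rangle-\varphi(v)\},$$
for which $\partial g(y_i)=A_i$. This determines $R_1$. Then apply it to $g=\varphi$ with $\rho=R_1+1+\sqrt d$ to determine $R_2$. Condition 1 then fails for at most $\gamma n$ indices.

The expected number of errors within $R_1+2$ of the boundary is $o(n)$. Also $\mathrm{pr}(nD_i\le x)\le x$, so a cell has diameter below $\kappa$ with probability $O(\kappa^d)$. Since the intensities are bounded, the expected fraction of indices violating condition 3 becomes arbitrarily small when $M$ is large and then $\kappa$ is small. By Markov's inequality, conditions 2 and 3 each fail for at most $\gamma n$ indices, with probability as close to one as desired.

*Step 2: condition 4.* The matching depends on both samples, so we take a union bound over the possible graphs of $\partial\varphi$. Every $m\in\mathbb R^d$ has a unique representation $m=x+z$ with $z\in\partial\varphi(x)$, and the map $m\mapsto x(m)$ is 1-Lipschitz (Minty, 1962).

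Record the coordinatewise integer part $\hat x(m)$ of $x(m)$ for $m\in\mathbb Z^d\cap[0,2N]^d$. There are $O(n)$ possibilities for $\hat x(0)$, and at most $3^d$ for each step to a neighbouring lattice point. Thus there are at most $C^n$ records, with $C$ depending only on $d$. Each pair $(u_i,y_i)$ is within $3\sqrt d$, in each of its two components, of a recorded pair $(\hat x(m),m-\hat x(m))$.

Suppose that more than $\gamma n$ indices satisfy condition 3 and violate condition 4. We can greedily choose $k=\lceil\gamma n/M\rceil$ of them whose errors are more than $R_3$ apart. Let $(p_j,q_j)$, $j\le k$, be the corresponding recorded pairs. They have three properties.

- The balls $B_j=B(p_j,R_1+1+3\sqrt d)$ are disjoint.
- Each ball $B_j'=B(q_j,R_2+3\sqrt d)$ contains at most $M$ data points, and these are at least $\kappa$ apart.
- Each $B_j$ contains distinct errors $u,u'$ with $|\langle u-u',y-y'\rangle|\le\eta$ for some distinct data points $y,y'\in B'_j$.

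Counting records and their subsets, there are at most $C^n$ possible sets of pairs. Condition on the data and fix a set with the first two properties. For each $j$, the pairs $(u,u')\in B_j^2$ allowed by the third property have volume at most $C'\eta$, where $C'$ depends only on $d,R_1,M$ and $\kappa$.

The $V_i$ are independent with density $1/n$, and there are at most $n^{2k}$ choices of $2k$ distinct indices. The third property therefore has probability at most $(C'\eta)^k$. For small $\eta$, the total bound $C^n(C'\eta)^{\gamma n/M}$ tends to zero.

*Step 3: a free vertex.* Fix an index $i$ satisfying conditions 1–4, with $y_i\in NO'$. For large $n$ we have $B(y_i,R_2)\subset NO$, so this ball excludes the extra site $y_0$. The cell $A_i$ is a full-dimensional polytope in the interior of the cube. Put
$$\zeta=\min\{\kappa/3,\ \eta/(2R_2),\ 1\}.$$

Suppose that every vertex of $A_i$ is within $\zeta$ of an error, and attach one such error to each vertex. These errors are not all equal, because the diameter of $A_i$ exceeds $2\zeta$. The edge graph of a polytope is connected, so some edge $[x,x']$ has different errors $u,u'$ attached to its ends.

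Since $d\ge2$, this edge lies in a facet. It is therefore orthogonal to $y-y_i$ for some other data point $y\in B(y_i,R_2)$. Then $|\langle u-u',y-y_i\rangle|\le2\zeta R_2\le\eta$, contrary to condition 4. Hence some vertex $x$ of $A_i$ is farther than $\zeta$ from every error.

*Step 4: the perturbation.* At this vertex, $\partial\varphi(x)$ contains $d+1$ data points of $B(y_i,R_2)$. By condition 3 it contains a ball $B(z,\kappa)$. Thus
$$\varphi(v)\ge\varphi(x)+\langle z,v-x\rangle+\kappa|v-x|\quad\text{for all }v .$$
Put $\ell(v)=\varphi(x)+\langle z,v-x\rangle+\kappa\zeta/2$ and $h=(\ell-\varphi)_+$. The support of $h$ lies in $B(x,\zeta/2)$ and so contains no error.

We have $h(x)=\kappa\zeta/2$, and $h$ is $2R_2$-Lipschitz by condition 1. So $h\ge\kappa\zeta/4$ on a ball of radius $\kappa\zeta/(8R_2)$. Integrating along lines parallel to the first axis gives $\int|\partial_1h|\ge c$. The Cauchy–Schwarz inequality then gives $\int|\nabla h|^2\ge c$.

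At least $5\gamma n$ indices are available. By condition 3, at least $5\gamma n/M$ of them have errors more than $R_3$ apart, and the corresponding supports are disjoint. Undoing the scaling gives (a)–(c). ∎

*Proof of Theorem 3.3.* Replacing $f$ by $-f$ if necessary, choose $O$ so that $\nabla^2f\ge cI$ on $O$. Work on the event of Lemma A.5. Adding any subset of the $h_j$ to $\varphi$ gives the maximum of $\varphi$ and the corresponding $\ell_j$. This function lies in $\Theta$ and equals $\varphi$ near every error, so it belongs to $Q$.

On $H_j=\{h_j>0\}$ we have $\nabla h_j=z_j-\nabla\varphi$. Also $\int\nabla h_j\,d\mu=0$, because the support is interior. The linear term of the Taylor expansion at $z_j$ therefore integrates to zero, and
$$\int_{H_j}\{f(\nabla\varphi)-f(z_j)\}\,d\mu\ge c\int|\nabla h_j|^2\,d\mu\ge c\delta^{d+2}.$$
Adding all the $h_j$ lowers $P_\varphi f$ by at least $cn\delta^{d+2}=cn^{-2/d}$. This is the first bound.

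Adding $h_j$ changes the first marginal survival function by
$$a_j(t)=\int_{H_j}\big[I\{z_j^{(1)}>t\}-I\{\partial_1\varphi>t\}\big]\,d\mu .$$
For fixed $t$ the integrand has one sign, so $\int_0^1|a_j(t)|\,dt=\int|\partial_1h_j|\,d\mu$. Hence $\sum_j|a_j(t_0)|\ge c\delta$ for some $t_0$.

Let $S^+$ result from adding those $h_j$ with $a_j(t_0)>0$, and $S^-$ from adding those with $a_j(t_0)<0$. By Lemma A.5(b), each $a_j$ vanishes outside an interval of length $C\delta$. Therefore
$$S^+(t_0)-S^-(t_0)\ge c\delta,\qquad S^+(t)=S^-(t)\ \text{ for }|t-t_0|>C\delta .\tag{A.5}$$
The inequality in (A.5) proves the second bound. ∎

*Proof of Corollary 3.2.* For $d\le3$, part (a) follows from Theorem 3.2. For $d\ge4$ put $X^L=n^{1/2}\{T^L(f)-P_nf\}$, and define $X^U$ in the same way. Both arise from selections. If both had the stated limit, they would be tight and $E(\arctan X^U-\arctan X^L)$ would tend to zero. Since $X^U\ge X^L$, this would force $X^U-X^L\to0$ in probability. That contradicts Theorem 3.3, because $n^{1/2-2/d}\ge1$.

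For (b), the conservative interval contains $[T^L(f),T^U(f)]$ with fiducial probability at least $1-\alpha$. Its length is thus at least $cn^{-2/d}$ whenever
$$\mathrm{pr}^*\{T^U(f)-T^L(f)\ge cn^{-2/d}\}>\alpha.$$
By Theorem 3.3 and Markov's inequality, this holds with probability at least $1-\epsilon/(1-\alpha)$. Here $\epsilon$ is arbitrary and $n^{1/2-2/d}\to\infty$.

For (c), take the two selections in (A.5) with $\epsilon=1/2$, and set both equal to $P_\varphi$ off the event of Lemma A.5. If both processes converged to limits with continuous paths, their difference $n^{1/2}(S^+-S^-)$ would be asymptotically equicontinuous. By (A.5), with probability at least $1/2$ it changes by at least $cn^{1/2-1/d}\ge c$ over an interval whose length tends to zero. So at least one of the two selections fails. ∎

### Proof of finite-sample coverage

*Proof of Proposition 3.1.* We use the following theorem of Vlassis and Thomas (2026). Let $X_1,\dots,X_n$ be independent and nonnegative with means at most one, and let $(D_0,\dots,D_n)$ be an independent Dirichlet$(1,\dots,1)$ vector. Then the statistic
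$$G_n=\mathrm{pr}\Big(\sum_{i=1}^nD_iX_i\le1\ \Big|\ X_1,\dots,X_n\Big)$$
satisfies $\mathrm{pr}(G_n\le a)\le a$ for all $a\in(0,1)$.

Shift $f$ so that $\inf_\Omega f=0$, and put $m=P_0f$. Choose a fixed sequence of points $y_0$ along which $f(y_0)\to0$. Almost surely the data are distinct and avoid these points. Applying Lemma A.2 along the sequence gives
$$\mathrm{pr}^*\{T^L(f)\le m\}\ge\mathrm{pr}^*\Big\{\sum_{i=1}^nD_if(y_i)\le m\Big\}.$$
If $m=0$, the right side is one almost surely. Otherwise it equals $G_n$ for $X_i=f(Y_i)/m$. The lower endpoint exceeds $m$ only if the left side is below $\alpha/2$, and this has probability at most $\alpha/2$. For the upper endpoint, apply the same argument to $-f$. ∎
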